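\documentclass[journal, onecolumn, 12pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Estimating Kullback-Leibler Divergence in Optimal Time Using Sieved Kernel Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Neural estimators of the Kullback-Leibler (KL) divergence attain the rate $n^{-1/2}$ if their non-convex training problem is solved exactly. We determine how much computation the estimation problem itself requires. Suppose that the log density ratio of two distributions on the unit ball of $\RR^d$ is a one-hidden-layer network of any width, with bounded weight norm and Lipschitz activations. We give an estimator with error $\epsilon$ and running time $\poly(d)\,e^{O(\Psi)}$, where
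$$\Psi=\min\Big\{\epsilon^{-1/2},\ d+\frac{d\log(1/\epsilon)}{\log d}\Big\}.$$
We prove that every estimator needs time $e^{\Omega(\Psi)}$, assuming that the approximate shortest vector problem is exponentially hard in the worst case for quantum circuits. The best rate within a fixed polynomial time budget is then $n^{-\Theta(\log d/d)}$ in low dimension and $(\log n)^{-2}$ in high dimension. The gain of $\log d$ in the exponent comes from sieving the data before applying a kernel, and no statistical query algorithm achieves it. The same results hold for mutual information.
\end{abstract}

\section{Introduction}
The Kullback-Leibler (KL) divergence and mutual information are often needed for distributions that are known only through samples. Variational estimators \cite{nwj} avoid estimating the densities. They search for a function, called a critic, that approximates the log density ratio.

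The Mutual Information Neural Estimator (MINE) \cite{mine} takes the critic to be a neural network. Sreekumar and Goldfeld \cite{sg} showed that the best network in the search space gives error $O(n^{-1/2})$ from $n$ samples, under a Fourier condition of Barron's type \cite{barron}. Ahuja \cite{ahuja} pointed out that training is not guaranteed to find the best network, and proposed the Kernel KL divergence estimator (KKLE), which solves a convex problem. Other tractable estimators followed \cite{ghimire,foss,bach26}. This leaves the main question open. Can an efficient algorithm achieve what MINE promises, and if not, what is the best that it can do?

We answer this question for one-hidden-layer critics, jointly in the dimension $d$ and the error $\epsilon$. Apart from a factor $\poly(d)$ in the running time, and under a worst-case lattice assumption for the lower bound,
\begin{equation}
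\log(\text{optimal running time})\ \asymp\ \min\Big\{\epsilon^{-1/2},\ d+\frac{d\log(1/\epsilon)}{\log d}\Big\}.
\label{eq:main}
\end{equation}
The upper bound is Proposition \ref{prop:upper} and the lower bound is Proposition \ref{prop:lower}. They have three consequences.
\begin{itemize}
\item In high dimension an ordinary kernel method is optimal among all algorithms.
\item In low dimension a search over all neurons, which takes time $\epsilon^{-\Theta(d)}$, is not optimal. The optimal time is $\epsilon^{-\Theta(d/\log d)}$. In particular, error $1/\poly(d)$ can be reached in time $2^{O(d)}$.
\item No estimator whose running time is a polynomial of degree independent of $d$ has a rate $n^{-c}$ with $c>0$ independent of $d$. This covers every architecture and every training method.
\end{itemize}

We call our estimator the Sieved KL divergence estimator (SKLE). Its sieve repeatedly subtracts nearby samples from each other. This idea is due to Blum, Kalai and Wasserman \cite{bkw} for noisy parities and to Ajtai, Kumar and Sivakumar \cite{aks} for lattices. The closest earlier algorithm is that of Kalai, Mansour and Verbin \cite{kmv}, who combined it with boosting to learn parities under any distribution. Real samples never cancel exactly, so we stop the sieve early and finish with the kernel of \cite{sss}. Without the sieve, our analysis is a version of the kernel learning results in \cite{sss,gkkt,gk}, and it gives the first term of \eqref{eq:main}. We are not aware of an earlier algorithm with exponent $o(d)$ in the second regime.

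The lower bound uses Regev's iterative quantum reduction \cite{regev}. Bruna, Regev, Song and Tang \cite{clwe} used that framework to prove hardness of continuous learning with errors, and Song, Zadik and Bruna \cite{szb} deduced that periodic neurons cannot be learned in polynomial time in high dimension. We need a reduction that loses only a constant factor in the exponent and that still works when $d$ is fixed. We obtain it by folding many coordinates into one, and paying for the folding with a small loss of amplitude. Trading dimension for precision goes back to \cite{blprs}. Lattice problems were used in \cite{bsv} to show that a similar sieve is optimal for average-case $k$-SUM.

\section{Problem Formulation and Approach}
Let $\Omega$ be the Euclidean unit ball of $\RR^d$, $d\ge2$. We have independent samples from distributions $\PP$ and $\QQ$ on $\Omega$. We write
$$T=\log\frac{d\PP}{d\QQ},\qquad \KL(\PP\,\|\,\QQ)=\EE_{\PP}[T].$$
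We place a condition on $T$ and none on $\QQ$. Logarithms are natural. The letters $c,C$ denote positive constants that do not depend on $d$ or $\epsilon$ and may change from line to line.

\subsection{Donsker-Varadhan Representation}
The Donsker-Varadhan representation \cite{dv} gives $\KL(\PP\,\|\,\QQ)$ as the supremum over $F$ of $\EE_\PP[F]-\log\EE_\QQ[e^F]$. We work with the smaller objective of \cite{nwj},
$$J(F)=\EE_\PP[F]-\EE_\QQ[e^F]+1 .$$
A critic that nearly maximizes $J$ also nearly maximizes the Donsker-Varadhan objective. The gap of $F$ is
\begin{equation}
G(F)=\KL(\PP\,\|\,\QQ)-J(F)=\EE_\QQ\big[e^F-e^T-e^T(F-T)\big]\ge0 .
\label{eq:gap}
\end{equation}
A critic may use a random seed that is independent of its input. Expectations then include the seed, and \eqref{eq:gap} is unchanged.

\subsection{Neural Critics}
Let $\mathcal N$ be the set of uniform limits on $\Omega$ of networks
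$$x\mapsto \beta_0+\sum_{j\ge1}\beta_j\sigma_j(\ip{w_j}{x}),\qquad \sum_{j\ge1}|\beta_j|\le1,\quad \|w_j\|\le1,$$
where each $\sigma_j:\RR\to\RR$ is $1$-Lipschitz. Biases are absorbed in $\sigma_j$. Let $\mathcal R\subset\mathcal N$ be the subclass in which every $\sigma_j$ is a shifted ReLU.

Fix $s>0$. If $f(x)=\int e^{\ii\ip{\omega}{x}}d\mu(\omega)$ on $\RR^d$ for a complex measure $\mu$, put
$$\|f\|_{(s)}=\int(1+\|\omega\|)^s\,d|\mu|(\omega).$$
The weight is submultiplicative, so $\|fg\|_{(s)}\le\|f\|_{(s)}\|g\|_{(s)}$. The Barron class $\mathcal B^s$ consists of the real functions $\beta_0+f$ with $\|f\|_{(s)}\le1$, restricted to $\Omega$. Constants may depend on $s$.

A real $f$ is a mixture of the ridge functions $\cos(\ip{\omega}{x}+\vartheta)$. Each of these is $\|\omega\|$-Lipschitz, so $\mathcal B^1\subset\mathcal N$. By Taylor's formula, each is also a constant plus a mixture of ReLUs of total weight at most $\|\omega\|+2\|\omega\|^2$. Hence
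\begin{equation}
f\text{ real and }\|f\|_{(2)}\le\tfrac12\quad\Longrightarrow\quad f\in\mathcal R .
\label{eq:relu}
\end{equation}

From now on $\mathcal F$ is either $\mathcal B^s$, or $\mathcal N$ with $s=1$. If $T\in\mathcal F$, then $T$ is within $1$ of a constant and $\EE_\QQ[e^T]=1$, so $|T|\le2$. Moreover, there is a constant $C_0\ge1$ such that for every $R\ge2$ some real function $T_R$ satisfies
\begin{equation}
T_R(x)=\int_{\|\omega\|\le R}e^{\ii\ip{\omega}{x}}d\mu(\omega),\qquad |\mu|(\RR^d)\le C_0R,\qquad \sup_\Omega|T-T_R|\le C_0R^{-s}.
\label{eq:approx}
\end{equation}
For $\mathcal B^s$, truncate the measure. For $\mathcal N$, first approximate $T$ within $1/R$ by a finite network. Then extend each $\sigma_j-\sigma_j(0)$ from $[-1,1]$ to a $4$-periodic $1$-Lipschitz function. Jackson's theorem approximates it within $C/R$ by a trigonometric polynomial with frequencies at most $R$, which has $O(R)$ bounded coefficients.

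\begin{definition}
An $\epsilon$-estimator for a class is a randomized algorithm that, whenever $T$ is in the class, returns $\KL(\PP\,\|\,\QQ)$ to within $\epsilon$ with probability at least $2/3$. Its cost is its worst-case number of bit operations, including those that read digits of the samples. We put
$$\Psi_s(d,\epsilon)=\min\Big\{\epsilon^{-1/(2s)},\ d+\frac{d\log(1/\epsilon)}{\log d}\Big\}.$$
\end{definition}

\subsubsection{Limitations of existing estimators}
The guarantees in \cite{mine,sg} assume exact training. Training becomes convex if the hidden layer is replaced by a grid of neurons, but the grid has $\epsilon^{-\Theta(d)}$ points. Whether such a cost can be avoided was already asked in \cite{bach17} for supervised learning. The guarantee for KKLE in \cite{ahuja} is consistency. Foss and Lamperski \cite{foss} obtain polynomial rates for a random feature algorithm, under a smoothness condition whose order grows with $d$.

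\subsection{SKLE: Sieve Based KL Divergence Estimation}
The basic task is the following. We can sample a pair $(X,Y)\in\Omega\times[-1,1]$, and $Y$ correlates with some unknown plane wave $e^{\ii\ip{\omega}{X}}$ with $\|\omega\|\le R$. We want a bounded function of $X$ that correlates with $Y$. We do not try to find $\omega$.

Fix a number of rounds $L\ge0$, a shrinking factor $\alpha\in(0,1]$ and a table size $M$. Put $(X_0,Y_0)=(X,Y)$. For $j=0,\dots,L-1$, given that $\|X_j\|\le\alpha^j$, round $j$ is as follows.
\begin{itemize}
\item Partition $\RR^d$ into cubes of side $\alpha^{j+1}/\sqrt d$. Store a table of $M$ independent copies of $(X_j,Y_j)$.
\item Given a new pair $(X_j,Y_j)$, pick uniformly a table entry $(X',Y')$ with $X'$ in the same cube as $X_j$. If there is none, take $(X',Y')=(X_j,0)$. Put $(X_{j+1},Y_{j+1})=(X_j-X',\,Y_jY')$.
\end{itemize}
The cubes have diameter $\alpha^{j+1}$, so $\|X_{j+1}\|\le\alpha^{j+1}$. Once the earlier tables are stored, one copy of $(X_j,Y_j)$ needs only one copy of $(X,Y)$.

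The cubes that can contain $X_j$ lie in the ball of radius $2\alpha^j$. The unit ball has volume at most $(2\pi e/d)^{d/2}$, so there are at most
$$N=(9/\alpha)^d$$
such cubes. If $L=0$, we put $N=1$.

After $L$ rounds, let $Z(x)=X_L/\alpha^L\in\Omega$, and let $V(x)$ be the product of the $L$ labels $Y'$ that were picked. These depend only on the starting point $x$ and a seed, and $Y_L=YV(X)$. Store $M$ independent copies $(Z^{(l)},Y_L^{(l)})$ of $(Z,Y_L)$ and output
\begin{equation}
h(x)=V(x)\cdot\frac1M\sum_{l=1}^M Y_L^{(l)}K\big(Z^{(l)},Z(x)\big),\qquad K(z,z')=\frac1{2-\ip{z}{z'}} .
\label{eq:h}
\end{equation}
We have $|h|\le1$.

\begin{proposition}\label{prop:sieve}
Let $0<\delta\le1$ and
\begin{equation}
\gamma=(\delta/2)^{2^{L+1}}\exp(-3R\alpha^L).
\label{eq:gamma}
\end{equation}
Suppose that $|\EE[Ye^{\ii\ip{\omega}{X}}]|\ge\delta$ for some $\|\omega\|\le R$. Then $\EE[Yh(X)]\ge\gamma$, except with probability at most $2(L+1)N/(M\gamma^2)$ over the stored samples.
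\end{proposition}

\begin{proof}
Condition on the tables of the rounds before $j$, and put $\delta_j=|\EE[Y_je^{\ii\ip{\omega}{X_j}}]|$. For a cube $B$, let $p_B$ be the probability that $X_j\in B$, and let $\zeta_B=\EE[Y_je^{\ii\ip{\omega}{X_j}}\mid X_j\in B]$. Let $\hat\zeta_B$ be the corresponding average over the $n_B$ table entries in $B$, with $\hat\zeta_B=0$ if $n_B=0$. Given the table,
$$\EE\big[Y_{j+1}e^{\ii\ip{\omega}{X_{j+1}}}\big]=\sum_Bp_B\,\zeta_B\overline{\hat\zeta_B}.$$
Put $\Delta_j^2=\sum_Bp_B|\hat\zeta_B-\zeta_B|^2$. Since $|\zeta_B|\le1$, the Cauchy-Schwarz inequality gives
$$\delta_{j+1}\ge\sum_Bp_B|\zeta_B|^2-\Delta_j\ge\delta_j^2-\Delta_j .$$
Given $n_B$, the mean of $|\hat\zeta_B-\zeta_B|^2$ is at most $2/(n_B+1)$. Since $n_B$ is binomial, $\EE[1/(n_B+1)]\le1/(Mp_B)$. Thus $\EE[\Delta_j^2]\le2N/M$, and $\Delta_j\le\gamma$ except with probability $2N/(M\gamma^2)$. If this holds in every round, induction gives $\delta_j\ge2(\delta/2)^{2^j}$ for $j\le L$.

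The kernel $K$ has the feature map $\Phi(z)=(2^{-(l+1)/2}z^{\otimes l})_{l\ge0}$, and $\|\Phi(z)\|\le1$ on $\Omega$. By its Taylor series, $e^{\ii\ip{\xi}{z}}$ is a linear functional of $\Phi(z)$ with squared norm
$$\sum_{l\ge0}\frac{2^{l+1}\|\xi\|^{2l}}{(l!)^2}\le2e^{2\sqrt2\|\xi\|}\le2e^{3\|\xi\|}.$$
Apply this with $\xi=\alpha^L\omega$ to the vector $g=\EE[Y_L\Phi(Z)]$. We get
$$\|g\|^2\ge\tfrac12\,\delta_L^2\exp(-3R\alpha^L)\ge2\gamma .$$
Let $\hat g$ be the average of $Y_L^{(l)}\Phi(Z^{(l)})$. Then $\EE\|\hat g-g\|^2\le1/M$, so $\|\hat g-g\|\le\gamma$ except with probability $1/(M\gamma^2)$. In that case, as $\|g\|\le1$, we have $\EE[Yh(X)]=\ip{\hat g}{g}\ge\|g\|^2-\gamma\ge\gamma$.
\end{proof}

We now use the sieve to find ascent directions for $J$. The derivative of $J$ at $F$ in the direction $h$ is
$$\ell_F(h)=\EE_\PP[h]-\EE_\QQ[e^Fh]=\EE_\QQ[(e^T-e^F)h].$$
For $|F|\le2$, define a pair $(X,Y)$ by a fair coin. On heads, $X\sim\PP$ and $Y=e^{-2}$. On tails, $X\sim\QQ$ and $Y=-e^{F(X)-2}$. Then $|Y|\le1$ and
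\begin{equation}
\EE[Yh(X)]=\ell_F(h)/(2e^2).
\label{eq:label}
\end{equation}
Algorithm 1 uses $\gamma$ from \eqref{eq:gamma} and, with a large constant $C$,
$$R=\max\big\{2,\ (4e^3C_0/\sqrt\epsilon)^{1/s}\big\},\qquad \delta=\frac{\epsilon}{32e^2C_0R},\qquad M=\Big\lceil\frac{C(L+1)N}{\gamma^4}\Big\rceil .$$

\begin{algorithm}
\caption{SKLE algorithm to estimate KL divergence}
\begin{algorithmic}[1]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\renewcommand{\algorithmicensure}{\textbf{Output:}}
\REQUIRE Samples from $\PP$ and $\QQ$, error $\epsilon$, sieve parameters $L$ and $\alpha$
\ENSURE An estimate of $\KL(\PP\,\|\,\QQ)$
\STATE $F\leftarrow0$
\FOR{at most $\lceil400/\gamma^2\rceil+1$ iterations}
\STATE Run the sieve on fresh copies of the pair $(X,Y)$ defined by $F$. Let $h_1$ be its output \eqref{eq:h}, with a new seed. Let $h_2=-F/2$, with the seed of $F$.
\STATE Estimate $\ell_F(h_1)$ and $\ell_F(h_2)$ from $M$ fresh samples of each distribution. Let $h$ be the direction with the larger estimate.
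\STATE \textbf{If} this estimate is below $3\gamma/4$, leave the loop.
\STATE $F\leftarrow F+\frac{\gamma}{2e^3}h$, clipped to $[-2,2]$
\ENDFOR
\RETURN the estimate of $J(F)$ from $M$ fresh samples of each distribution
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:upper}
For all $d\ge2$ and $0<\epsilon\le1/2$, there is a choice of $L$ and $\alpha$ for which Algorithm 1 is an $\epsilon$-estimator for $\mathcal F$ with cost at most $d^{\,C}\exp(C\Psi_s(d,\epsilon))$.
\end{proposition}

\begin{proof}
We first show that a critic with a large gap has a good direction. Suppose $|F|\le2$ and $G(F)>\epsilon/2$. Concavity of $J$ gives $G(F)\le\ell_F(T-F)$, and \eqref{eq:gap} gives $\EE_\QQ[(F-T)^2]\le2e^2G(F)$. By \eqref{eq:approx} and the choice of $R$,
$$|\ell_F(T-T_R)|\le C_0R^{-s}e^2\,\EE_\QQ|T-F|\le\frac{\sqrt\epsilon}4\sqrt{2G(F)}\le\frac{G(F)}2 .$$
Hence $\ell_F(T_R)+\ell_F(-F)>\epsilon/4$. There are two cases.
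\begin{itemize}
\item If $\ell_F(-F)>\epsilon/8$, then $\ell_F(h_2)>\epsilon/16\ge\gamma$.
\item If $\ell_F(T_R)>\epsilon/8$, then by \eqref{eq:approx} some $\|\omega\|\le R$ has $|\ell_F(e^{\ii\ip{\omega}{\cdot}})|\ge\epsilon/(8C_0R)$. By \eqref{eq:label}, $|\EE[Ye^{\ii\ip{\omega}{X}}]|\ge2\delta$. Proposition \ref{prop:sieve} then gives $\ell_F(h_1)\ge2e^2\gamma$, unless the sieve fails.
\end{itemize}

There are $O(\gamma^{-2})$ iterations. By the choice of $M$, Chebyshev's inequality and a union bound, the following hold together with probability at least $3/4$. No sieve fails, every estimate in line 4 is accurate to $\gamma/4$, and the final estimate is accurate to $\epsilon/2$. On this event the algorithm leaves the loop in line 5 only when $G(F)\le\epsilon/2$, and every update uses a direction with $\ell_F(h)\ge\gamma/2$.

For the step size $\lambda=\gamma/(2e^3)$ we have
$$G(F+\lambda h)=G(F)-\lambda\ell_F(h)+\EE_\QQ\big[e^F(e^{\lambda h}-1-\lambda h)\big]\le G(F)-\frac{\lambda\gamma}2+\frac{e^3\lambda^2}2=G(F)-\frac{\gamma^2}{8e^3}.$$
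Clipping does not increase $G$, because the integrand in \eqref{eq:gap} is convex in $F$ with its minimum at $T\in[-2,2]$. Since $G(0)\le2$ and $16e^3<400$, the algorithm must leave the loop in line 5. Its output is then accurate to $\epsilon$.

Evaluating $F$ at a point takes one pass through the earlier updates, each of which reads only stored tables. The number of arithmetic operations is therefore $\poly(d,N,1/\gamma)$. It is enough to carry $O(\log(d/\gamma))$ digits in the two settings below, where $\alpha^L\ge1/R\ge\gamma$. Indeed, we may regard every critic as a function of the rounded sample. Rounding changes the correlation $2\delta$ by at most $R$ times the rounding error, and the subtractions in the sieve are exact. Errors of size $\gamma^C$ in the labels, kernel values and updates are absorbed by the slack above.

First take $L=0$. Then $N=1$ and $\log(1/\gamma)=3R+2\log(2/\delta)\le C\epsilon^{-1/(2s)}$. Next take $L=\lceil\frac12\log_2d\rceil$ and $\alpha=R^{-1/L}$. Then
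\begin{equation}
\log N=d\log9+\frac{d\log R}{L},\qquad \log\frac1\gamma=2^{L+1}\log\frac2\delta+3\le C\sqrt d\,\log\frac1\epsilon .
\label{eq:tradeoff}
\end{equation}
Both are $O(d+d\log(1/\epsilon)/\log d)$. The cheaper setting gives the claim.
\end{proof}

The proof also gives $\EE_\QQ[(F-T)^2]\le e^2\epsilon$, so SKLE learns the log density ratio at the same cost.

\subsection{Analyzing the Optimality of SKLE}
For a full-rank lattice $\Lambda\subset\RR^k$, let $\lambda_1(\Lambda)$ be the length of its shortest nonzero vector, and let $\Lambda^*$ be its dual. The problem $\mathsf{GapSVP}$ with factor $k^2$ is to distinguish $\lambda_1(\Lambda)\le1$ from $\lambda_1(\Lambda)>k^2$, given a rational basis.

\begin{assumption}\label{ass}
There are $\kappa,C_1>0$ such that the following holds for all large $k$. Every quantum circuit that solves this problem with error probability at most $1/3$, on all bases described by at most $k^{C_1}$ bits, has at least $2^{\kappa k}$ gates.
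\end{assumption}

The fastest known algorithms for any fixed polynomial factor, classical or quantum, take time $2^{\Theta(k)}$. Below, all lattices have $\poly(k)$-bit descriptions. Constants may depend on $\kappa$ and $C_1$.

Write $\ee(u)=e^{2\pi\ii u}$ and $\rho_r(v)=e^{-\pi\|v\|^2/r^2}$. The discrete Gaussian $\mathcal D_r$ gives each $v\in\Lambda^*$ probability proportional to $\rho_r(v)$. A decoder of radius $D$ returns the closest vector of $\Lambda$ to any point within distance $D$ of $\Lambda$. We use three published facts.
\begin{itemize}
\item[(F1)] If a lattice $\Lambda'\subset\RR^k$ has $\lambda_1(\Lambda')>\sqrt k$, then $\sum_{u\in\Lambda'\setminus\{0\}}\rho_1(u)\le2^{-k}$ \cite[Lemma 3.2]{mr}.
\item[(F2)] If $r$ exceeds $2^{2k}$ times the length of the longest vector in a basis of $\Lambda^*$, then $\mathcal D_r$ can be sampled in polynomial time, up to total variation $2^{-\Omega(k)}$ \cite[Lemma 3.2]{regev}.
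\item[(F3)] Given $D<\lambda_1(\Lambda)/2$ and a decoder of radius $D$ as an oracle, a polynomial-time quantum algorithm samples $\mathcal D_{\sqrt k/(\sqrt2D)}$, up to total variation $2^{-\Omega(k)}$ \cite[Lemma 3.14 and its proof]{regev}.
\end{itemize}

We write the lattice dimension as $k=mb$, where $m$ is at least a large constant $m_0$ and $b\ge1$. The estimator will run in dimension $m+2$. Put
$$\mathcal A=\{a\in\ZZ^k:\|a\|\le m^2\}\ \text{ if }b=1,\qquad \mathcal A=\{a\in\ZZ^k:\|a\|_\infty\le m^2\}\ \text{ if }b\ge2 .$$
The next proposition packs $b$ coordinates into one while keeping plane waves in the Barron class. It is important that each coordinate takes only $O(\log m)$ digits, however large $b$ is.

\begin{proposition}\label{prop:fold}
There is an injective, polynomial-time computable map $z$ from $\mathcal A$ to the ball of radius $1/2$ in $\RR^m$ with the following property. For every $\beta\in\RR^k$ with $\|\beta\|\le2\sqrt b/m$, there is a function $\chi:\RR^m\to\mathbb C$ with $\chi(z(a))=\ee(\ip{\beta}{a})$ for all $a\in\mathcal A$ and
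$$\|\chi\|_{(s)}\le W,\qquad\text{where } W=Cm^s\text{ if }b=1\text{ and }W=m^{Cb}\text{ if }b\ge2 .$$
\end{proposition}

\begin{proof}
For $b=1$, take $z(a)=a/(2m^2)$. Then $\chi$ is a plane wave with frequency at most $8\pi m$.

Let $b\ge2$. Adding $m^2$ to every coordinate multiplies $\ee(\ip{\beta}{a})$ by a constant of modulus one. We may therefore assume that the coordinates are $a_{ij}\in\{0,\dots,2m^2\}$, with $i\le m$ and $j\le b$. Since $a$ is an integer vector, we may also reduce each $\beta_{ij}$ to $[0,1)$. Put $p=4m^3$ and
$$z_i=\sum_{j=1}^ba_{ij}p^{-j},\qquad u_{ij}=\sum_{l=j}^ba_{il}\,p^{\,j-1-l},\qquad u_{i,b+1}=0 .$$
Then
$$0\le u_{ij}\le1/m,\qquad u_{ij}\equiv p^{\,j-1}z_i\pmod 1,\qquad a_{ij}=p\,u_{ij}-u_{i,j+1}.$$
In particular, $z$ is injective and $\|z\|\le m^{-1/2}$. With $\beta_{i0}=0$, write $p\beta_{ij}-\beta_{i,j-1}=n_{ij}+\vartheta_{ij}$, where $n_{ij}\in\ZZ$, $|n_{ij}|\le p$ and $|\vartheta_{ij}|\le1/2$. Summation by parts gives $\ip{\beta}{a}=\sum_{i,j}(n_{ij}+\vartheta_{ij})u_{ij}$.

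Fix a smooth function $\psi$ supported in $(-1,2)$ with $\psi(v)=v$ on $[0,1]$. The function $g(u)=\frac1m\sum_{l\in\ZZ}\psi(m(u-l))$ is $1$-periodic and equals $u$ on $[0,1/m]$. Thus $u_{ij}=g(p^{\,j-1}z_i)$, and we can take
$$\chi(z)=\ee\Big(\sum_{i,j}n_{ij}p^{\,j-1}z_i\Big)\exp\Big(2\pi\ii\sum_{i,j}\vartheta_{ij}\,g(p^{\,j-1}z_i)\Big).$$
The Fourier coefficients of $g$ are $\hat g(l)=m^{-2}\hat\psi(l/m)$. Since $\hat\psi$ decays faster than any power,
$$\sum_{l\in\ZZ}|\hat g(l)|(1+|l|/m)^s\le C/m .$$
Let $\|\cdot\|'$ be defined like $\|\cdot\|_{(s)}$ but with the weight $(1+\|\omega\|/H)^s$, where $H=2\pi mp^b$. This norm is also submultiplicative. The last display gives $\|g(p^{\,j-1}z_i)\|'\le C/m$. The first factor of $\chi$ is a plane wave with frequency at most $4\pi\sqrt m\,p^b\le H$. Expanding the exponential in its power series, we get
$$\|\chi\|'\le2^s\exp(\pi\cdot mb\cdot C/m)\le e^{Cb}.$$
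Finally, $\|\chi\|_{(s)}\le H^s\|\chi\|'\le m^{Cb}$.
\end{proof}

Put
\begin{equation}
\eta=\frac1{3\cdot10^s\,W},\qquad \epsilon_{m,b}=\frac{\eta^2e^{-8\pi b}}{20}.
\label{eq:eps}
\end{equation}
Then $\epsilon_{m,1}\ge c_2m^{-2s}$, and $\epsilon_{m,b}\ge m^{-C_2b}$ for $b\ge2$, for some constants $c_2,C_2$. We next turn an estimator with this error into a decoder.

\begin{proposition}\label{prop:decode}
Suppose that there is an $\epsilon_{m,b}$-estimator for $\mathcal B^s$ in dimension $m+2$ with cost $\mathcal C\le2^{k/2}$. Let $r\lambda_1(\Lambda)\ge8k$, $D=2\sqrt k/r$ and $\ell=\poly(k)$. Then a classical randomized procedure finds the closest vector of $\Lambda$ to any given point $t$ within distance $D$ of $\Lambda$, except with probability $2^{-\ell}$. It uses $M'=\poly(k)\,e^{7b}\,\mathcal C$ independent samples from $\mathcal D_r$ and $\poly(M')$ operations.
\end{proposition}

\begin{proof}
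Rescale the lattice so that $r=m^{3/2}$. Then $D=2\sqrt b/m$. Write $t=t_\Lambda+w$ with $t_\Lambda\in\Lambda$ and $\|w\|\le D$. Fix a coordinate $i\le k$ and a guess $\theta\in[-D,D]$ for $w_i$. Let $t'$ and $w'$ be obtained from $t$ and $w$ by subtracting $\theta$ from coordinate $i$. We construct two distributions whose divergence is large only when the guess is good.

\emph{Step 1: the samples.} Draw $v\sim\mathcal D_r$ and set $a_i=0$. Independently for each $j\ne i$, choose an integer $a_j\in[-m^2,m^2]$ with probability $\rho_m(a_j-v_j)/(m+1)$, and reject with the remaining probability. This is well defined because $\sum_{a\in\ZZ}\rho_m(a-v_j)\le m+1$. Reject also if $a\notin\mathcal A$.

If there is no rejection, draw $\phi$ uniformly from $\{-\frac13,0,\frac13\}$. Then draw $y\in\{0,\frac12\}$ with probability
\begin{equation}
\tfrac12\big(1+\eta\cos2\pi(\ip{v}{t'}+\phi+y)\big),
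\label{eq:y}
\end{equation}
and output $x=(z(a),\phi,y)$. This point lies in the unit ball. Let $\tilde\PP$ be its law. Let $\QQ$ be the law obtained when $y$ is instead drawn uniformly. Since $v\in\Lambda^*$, we have $\ip{v}{t'}\equiv\ip{v}{w'}\pmod1$.

\emph{Step 2: their law.} Put $\sigma^2=r^2+m^2$, $\nu=r^2/\sigma^2$ and $\tau=rm/\sigma\in[m/2,m]$. Let $S$ be the diagonal matrix with $S_{ii}=r$ and $S_{jj}=\tau$ for $j\ne i$. Completing the square gives
\begin{equation}
\rho_r(v)\prod_{j\ne i}\rho_m(a_j-v_j)=\rho_\sigma(a)\,\rho_1\big(S^{-1}(v-\nu a)\big).
\label{eq:square}
\end{equation}
For every $\xi\in\RR^k$, Poisson summation gives
\begin{equation}
\sum_{v\in\Lambda^*}\rho_1\big(S^{-1}(v-\nu a)\big)\ee(\ip{v}{\xi})=\frac{\det S}{\det\Lambda^*}\sum_{u\in\Lambda}\rho_1\big(S(\xi-u)\big)\,\ee(\nu\ip{a}{\xi-u}).
\label{eq:poisson}
\end{equation}
We use this for $\xi=0$ and $\xi=w'$. In both cases $\|\xi\|\le2D\le\lambda_1(\Lambda)/2$, so $\|S(\xi-u)\|\ge\tau\|u\|/2$ for $u\ne0$. Also $\tau\lambda_1(\Lambda)/2\ge2k/\sqrt m>\sqrt k$. By (F1), the terms with $u\ne0$ in the last sum have total modulus at most $2^{-k}$. Dividing the two identities, we get, uniformly in $a$,
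\begin{equation}
\EE\big[\ee(\ip{v}{t'})\mid a\big]=A\,\ee(\nu\ip{a}{w})+O(2^{-k}).
\label{eq:cond}
\end{equation}
Here we used $a_i=0$, and
$$A=\rho_1(Sw')=A_0\,e^{-\pi r^2(w_i-\theta)^2},\qquad A_0=\exp\Big(-\pi\tau^2\sum_{j\ne i}w_j^2\Big)\ge e^{-4\pi b}.$$

We also need the acceptance probability. The same argument with $S=rI$ gives $\sum_{v\in\Lambda^*}\rho_r(v)=(1+O(2^{-k}))\,r^k/\det\Lambda^*$. By \eqref{eq:square} and \eqref{eq:poisson}, a given $a\in\mathcal A$ with $a_i=0$ is therefore produced with probability
$$(1+O(2^{-k}))\prod_{j\ne i}\frac m{m+1}\cdot\frac{\rho_\sigma(a_j)}\sigma .$$
Comparison with an integral gives
$$\sum_{|a_j|\le m^2}\rho_\sigma(a_j)\ge\sigma\big(1-e^{-\pi m^4/\sigma^2}\big)-1\ge\sigma(1-2/m).$$
So the products sum to at least $(1-3/m)^k\ge e^{-6b}$ over $\|a\|_\infty\le m^2$. When $b=1$, we must remove the vectors with $\|a\|>m^2$. Since $\rho_\sigma=\rho_{\sqrt2\sigma}^2$ and $m^4/\sigma^2\ge m-1$, they contribute at most
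$$e^{-\pi(m-1)/2}(\sqrt2+1/\sigma)^{m-1}\le3^{-(m-1)} .$$
In both cases the acceptance probability is at least $e^{-7b}$.

\emph{Step 3: their divergence.} Let $\chi$ be given by Proposition \ref{prop:fold} for $\beta=\nu w$, and put
$$f(z,\phi,y)=\eta A\,\mathrm{Re}\big[\chi(z)\,\ee(\phi+y)\big],\qquad d\PP=(1+f)\,d\QQ .$$
By \eqref{eq:y} and \eqref{eq:cond}, $\PP$ is within total variation $O(2^{-k})$ of $\tilde\PP$. We have $\|\ee(\phi+y)\|_{(s)}\le10^s$, so $\|f\|_{(s)}\le1/3$ by \eqref{eq:eps}. The power series of $T=\log(1+f)$ gives
\begin{equation}
\|T\|_{(s)}\le\log(3/2)<1/2 .
\label{eq:inclass}
\end{equation}
Thus $T\in\mathcal B^s$.

Averaging over $\phi$ gives $\EE_\QQ[f]=0$ and $\EE_\QQ[f^2]=\eta^2A^2/2$. For $|f|\le1/2$ we have $f^2/3\le(1+f)\log(1+f)-f\le f^2$. Hence
\begin{equation}
\eta^2A^2/6\le\KL(\PP\,\|\,\QQ)\le\eta^2A^2/2 .
\label{eq:kl}
\end{equation}

Run the estimator on $\mathcal C$ samples from each of $\tilde\PP$ and $\QQ$, allowing $\lceil40e^{7b}\mathcal C\rceil$ draws of $v$. By Markov's inequality, the draws run out with probability at most $1/20$. We compute the sampling probabilities to $\poly(k)$ digits, which changes the law of each output by at most $2^{-k}$. The result is accurate to $\epsilon_{m,b}$ with probability at least $2/3-1/20-O(\mathcal C2^{-k})\ge3/5$. Taking the median of $\poly(k)$ independent runs reduces the failure probability to $2^{-\ell}/\poly(k)$, for any polynomial that we need below.

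\emph{Step 4: decoding.} Do this for every $\theta\in\frac1{4r}\ZZ\cap[-D,D]$, and let $\hat w_i$ be the guess with the largest estimate. The number $A_0$ does not depend on $\theta$, and $\epsilon_{m,b}\le\eta^2A_0^2/20$. Some guess is within $1/(4r)$ of $w_i$. By \eqref{eq:kl}, its divergence is at least
$$e^{-\pi/8}\eta^2A_0^2/6>0.11\,\eta^2A_0^2 .$$
Every guess with $|\theta-w_i|\ge1/r$ has divergence at most
$$e^{-2\pi}\eta^2A_0^2/2<0.001\,\eta^2A_0^2 .$$
Hence $|\hat w_i-w_i|<1/r$. Doing this for all $i$ gives $\|\hat w-w\|\le\sqrt k/r=D/2$.

The point $2(t-\hat w)$ is within $D$ of the lattice vector $2t_\Lambda$, so we can repeat the procedure on it with fresh samples. After $j$ repetitions we know $2^jt_\Lambda$ to within $D$, and hence $t_\Lambda$ to within $2^{-j}D$. For $j=\poly(k)$, rounding the coordinates in the given basis recovers $t_\Lambda$. A union bound over the $\poly(k)$ medians completes the proof.
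\end{proof}

\begin{proposition}\label{prop:lower}
Under Assumption \ref{ass}, there are $c,d_0,\epsilon_0>0$ such that for all $d\ge d_0$ and $\epsilon\le\epsilon_0$:
\begin{itemize}
\item Every $\epsilon$-estimator for $\mathcal F$ has cost at least $\exp(c\Psi_s(d,\epsilon))$.
\item Every $\epsilon$-estimator for the ReLU class $\mathcal R$ has cost at least $\exp(c\Psi_2(d,\epsilon))$.
\end{itemize}
\end{proposition}

\begin{proof}
We claim that, for a small constant $c_3$ and a large $m_0$, an $\epsilon_{m,b}$-estimator for $\mathcal B^s$ in dimension $m+2$ has cost $\mathcal C>2^{c_3k}$. Suppose not. We build a quantum circuit for $\mathsf{GapSVP}$.

Put $r_j=(2\sqrt2)^jk^{-1/2}$ and $D_j=2\sqrt k/r_j$. For some $j=\poly(k)$, (F2) provides $M'$ samples from $\mathcal D_{r_j}$. Suppose for now that $\lambda_1(\Lambda)>k^2$. Then for every $j\ge0$ we have $r_j\lambda_1(\Lambda)\ge8k$ and $D_j<\lambda_1(\Lambda)/2$.

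Given $M'$ samples from $\mathcal D_{r_j}$, fix them and the random bits in the procedure of Proposition \ref{prop:decode}. This gives a deterministic circuit. All the points on which it will be queried have $\poly(k)$ bits. So, for a large enough $\ell=\poly(k)$, a union bound shows that it is a correct decoder of radius $D_j$ on all these points, except with probability $2^{-k}$. We run this circuit reversibly as the oracle in (F3). Since $\sqrt k/(\sqrt2D_j)=r_{j-1}$, running (F3) $M'$ times gives $M'$ samples from $\mathcal D_{r_{j-1}}$.

Continuing down to $j=0$, we obtain a decoder of radius $D_0=2k$. Each stage adds at most $M'2^{-\Omega(k)}+2^{-k}$ to the failure probability. Since
$$M'\le\poly(k)\,e^{7k/m_0}\,2^{c_3k},$$
the total failure probability is $o(1)$ when $c_3$ is small and $m_0$ is large.

We finish with the perturbation test of \cite{gg,peikert}. Choose a positive integer $q$ with $q\Lambda\subset\ZZ^k$, and let
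$$U=q^{-1}\ZZ^k\cap\big[-\lceil\sqrt k\,\rceil,\lceil\sqrt k\,\rceil\big)^k .$$
Draw $w$ uniformly from $U$, and let $t$ be its representative modulo $\Lambda$ in the parallelepiped of the basis. The test passes if the decoder, on input $t$, returns $t-w$.
\begin{itemize}
\item If $\lambda_1(\Lambda)>k^2$, a correct decoder always passes, because $\|w\|\le2k$.
\item Suppose $\Lambda$ has a nonzero vector $u$ with $\|u\|\le1$. Whatever circuit was built, the set $U'\subset U$ on which it passes has at most one point in each coset of $\Lambda$. So $U'$ and $U'+u$ are disjoint. The shift by $u$ moves at most a fraction $\|u\|_1/(2\sqrt k)\le1/2$ of $U$ outside $U$. Hence $2|U'|\le\frac32|U|$, and the test passes with probability at most $3/4$.
\end{itemize}
Ten independent tests distinguish the two cases. The whole circuit has $\poly(M')$ gates, which is less than $2^{\kappa k}$ when $c_3$ is small and $m_0$ is large. This contradicts Assumption \ref{ass} and proves the claim.

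An estimator in dimension $d$ also works in lower dimensions, by padding with zeros. First take $b=1$ and $m=\min\{d-2,\lfloor(c_2/\epsilon)^{1/(2s)}\rfloor\}$. Then $\epsilon\le\epsilon_{m,1}$, and the claim gives
\begin{equation}
\log\mathcal C\ge c\min\{d,\epsilon^{-1/(2s)}\}.
\label{eq:first}
\end{equation}
Next take $m=d-2$ and $b=\lfloor\log(1/\epsilon)/(C_2\log m)\rfloor$. If $b\ge2$, then $\epsilon\le\epsilon_{m,b}$, and the claim gives $\log\mathcal C\ge c\,mb\ge c\Psi_s$. If $b\le1$, then $\Psi_s\le(1+2C_2)\min\{d,\epsilon^{-1/(2s)}\}$, so \eqref{eq:first} suffices.

This proves the bound for $\mathcal B^s$, and hence for $\mathcal N\supset\mathcal B^1$. For $s=2$, every log density ratio that we used lies in $\mathcal R$, by \eqref{eq:inclass} and \eqref{eq:relu}. This gives the second statement.
\end{proof}

When $\epsilon\le d^{-4}$, both $\Psi_1$ and $\Psi_2$ are of order $d\log(1/\epsilon)/\log d$. In this range, which includes every fixed $d\ge d_0$ as $\epsilon\to0$, the optimal cost for ReLU networks is therefore also $\epsilon^{-\Theta(d/\log d)}$.

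\subsection{Convergence and Complexity}
We now restate the bounds as convergence rates. Fix $a\ge1$. Let $\epsilon^*(n,d)$ be the infimum of the errors of estimators for $\mathcal N$ that use at most $n$ samples and have cost at most $n^a$.

\begin{proposition}
Under Assumption \ref{ass}, there are constants $c,C$, depending on $a$, such that for all large $n$:
\begin{itemize}
\item If $d_0\le d\le c\log n$, then $n^{-C\log d/d}\le\epsilon^*(n,d)\le n^{-c\log d/d}$.
\item If $C\log n\le d\le n^c$, then $c(\log n)^{-2}\le\epsilon^*(n,d)\le C(\log n)^{-2}$.
\end{itemize}
The upper bounds do not need the assumption.
\end{proposition}

\begin{proof}
For the errors in the upper bounds, Proposition \ref{prop:upper} gives cost at most $n$. This also bounds the number of samples.

The lower bounds tend to zero, so we may assume $\epsilon\le\epsilon_0$. Proposition \ref{prop:lower} gives $\Psi_1(d,\epsilon)\le C'\log n$. Thus either
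$$\epsilon\ge(C'\log n)^{-2}\qquad\text{or}\qquad d+\frac{d\log(1/\epsilon)}{\log d}\le C'\log n .$$
If $d>C'\log n$, only the first case is possible. If $3\le d\le\log n$, then $(\log n)(\log d)/d\ge\log\log n$, so both cases give $\epsilon\ge n^{-C\log d/d}$.
\end{proof}

\section{Comparisons}

\subsection{Comparison with Estimators Based on Averages}
A statistical query algorithm \cite{kearns} chooses functions $h$ with $|h|\le1$ adaptively. It receives $\EE_\PP[h]$ or $\EE_\QQ[h]$ up to an arbitrary error of size $\tau$, called the tolerance. This model includes gradient ascent on a variational objective, with a neural critic or with kernel features, whenever the guarantee uses only that bounded gradients are estimated to a given accuracy. The orthogonality argument of \cite{bfjkmr} shows that such methods cannot save the factor $\log d$. No complexity assumption is needed.

\begin{proposition}
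Let $d$ be large and $\epsilon\le d^{-4s}$. If a statistical query $\epsilon$-estimator for $\mathcal F$ makes $n$ queries with tolerance $\tau$, then $n/\tau^2\ge\epsilon^{-cd}$.
\end{proposition}

\begin{proof}
Put $m=d-2$ and $q=\lfloor c\,\epsilon^{-1/(2s)}/m\rfloor$ for a small $c$. Let $\QQ$ be the law of $(a/(2q\sqrt m),\phi,y)$. Here $a$, $\phi$ and $y$ are independent and uniform on $\{0,\dots,q-1\}^m$, $\{-\frac13,0,\frac13\}$ and $\{0,\frac12\}$. For $\xi\in\{0,\dots,q-1\}^m$, put
$$f_\xi=\eta'\cos2\pi(\ip{\xi}{a}/q+\phi+y),\qquad d\PP_\xi=(1+f_\xi)\,d\QQ .$$
The frequency of $f_\xi$ is $O(mq)$. As in \eqref{eq:inclass} and \eqref{eq:kl}, we can take $\eta'$ of order $(mq)^{-s}$ so that the log density ratio is in $\mathcal B^s$ and $\KL(\PP_\xi\,\|\,\QQ)>2\epsilon$.

The functions $f_\xi$ are orthogonal in $L^2(\QQ)$ and have norm at most one. By Bessel's inequality, for each query $h$, at most $\tau^{-2}$ values of $\xi$ have $|\EE_{\PP_\xi}[h]-\EE_\QQ[h]|>\tau$.

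Answer every query with $\EE_\QQ[h]$. These answers are exact when $\PP=\QQ$, so the output is at most $\epsilon$ with probability at least $2/3$. For a uniformly random $\xi$, the answers are also valid for $\PP_\xi$, except with probability $n/(\tau^2q^m)$. Correctness on every $\PP_\xi$ therefore requires $n/\tau^2\ge q^m/3$. Finally, $\epsilon\le d^{-4s}$ gives $q\ge c\,\epsilon^{-1/(4s)}/2$.
\end{proof}

For example, take the class $\mathcal N$ and $\epsilon=d^{-4}$. These methods need $n/\tau^2\ge d^{\Omega(d)}$, while SKLE has cost $2^{O(d)}$.

\subsection{Explaining SKLE's Performance}
The factor $\log d$ arises in different ways in the two bounds.
\begin{itemize}
\item In the algorithm, a plane wave turns differences of inputs into products of values. So the samples can be brought within $1/R$ of the origin in $L$ rounds, with about $R^{d/L}$ cubes per round. Each round squares the correlation. By \eqref{eq:tradeoff}, we can afford of order $\log d$ rounds.
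\item In the reduction, rounding each lattice coordinate to relative precision about $d^{-1/2}$ multiplies the amplitude by $e^{-O(k/d)}$ in total. So each lattice coordinate needs only $O(\log d)$ bits. Then $d$ inputs with $\log(1/\epsilon)$ bits each can hold a lattice of dimension of order $d\log(1/\epsilon)/\log d$.
\end{itemize}

\subsection{Application to Mutual Information and Metrics for Fairness}
Mutual information is the case in which $\PP$ is a joint law and $\QQ$ is the product of its marginals. Two independent samples from $\PP$ give one sample from $\QQ$. So Proposition \ref{prop:upper} applies whenever both laws are supported on $\Omega$ and their log density ratio is in $\mathcal F$.

Proposition \ref{prop:lower} applies as well. In Step 3 of Proposition \ref{prop:decode}, the function $f$ averages to zero over $y$, and also over $\phi$. Hence $\QQ$ is the product of the marginals of $(z,\phi)$ and $y$ under $\PP$, and
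$$\KL(\PP\,\|\,\QQ)=I\big((z,\phi);y\big).$$
The lower bound thus holds even when one of the two variables is a single bit. Mutual information with a protected attribute is proposed as a fairness metric in \cite{ahuja}. For a $d$-dimensional representation and a binary attribute whose log density ratio is in $\mathcal N$, equation \eqref{eq:main} gives the worst-case cost of evaluating this metric.

\section{Conclusion}
We determined the running time needed to estimate KL divergence and mutual information with one-hidden-layer critics, up to a constant factor in the exponent. A kernel method is optimal in high dimension. In low dimension, sieving the samples first saves a factor $\log d$ in the exponent, and no larger saving is possible.

The lower bound is conditional on Assumption \ref{ass}. For ReLU activations alone, our bounds match when $\epsilon\le d^{-4}$. For $d\ge\epsilon^{-1/2}$ they leave the logarithm of the cost between orders $\epsilon^{-1/4}$ and $\epsilon^{-1/2}$. SKLE uses a number of samples that is polynomially related to its running time, and we have not determined the optimal time for much smaller samples. We have not tested SKLE numerically.

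\end{document}
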